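# Correlations Cannot Wash Out the Peaks of the Logarithmic Eigenvalue Density in the Complex Doubly Correlated Wishart Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean density of the logarithms of the eigenvalues of an uncorrelated complex Wishart matrix has one peak for each nonzero eigenvalue. We ask whether correlations in position and time can erase these peaks. For complex $p\times n$ data we prove that they cannot: for arbitrary positive definite correlation matrices, this density has at least $\min(p,n)$ local maxima. We locate them by the zeros of the averaged characteristic polynomial. The number is exactly $\min(p,n)$ if only one kind of correlation is present. It is also exactly $\min(p,n)$ for the local density along any eigenvector of the position correlation matrix, provided the time correlation matrix is not a multiple of the identity. For real data the lower bound fails.

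## 1. Introduction

Since Wishart's work [1], Gaussian random matrices have served as the reference model for empirical correlation matrices. If $p$ observables are recorded at $n$ times, both the rows and the columns of the data matrix can be correlated. The doubly correlated Wishart model describes this situation. Its exact eigenvalue density was calculated for complex data by Simon and Moustakas [2]. Waltner, Wirtz and Guhr [3] found another closed expression by supersymmetry, and a fourfold integral for real data.

The closed expressions are long sums with alternating signs, and the shape of the density cannot be read from them. Here we ask a qualitative question: *does the mean density still show the individual eigenvalues, or can correlations wash them out?*

Without correlations, the answer follows from an identity for Laguerre polynomials [4]. In the complex case, the density of the logarithms of the eigenvalues has one peak per eigenvalue. This is a delicate effect. For large matrices, the oscillating part of the density has both relative height and period of order $1/p$ [5]. Its slope is thus comparable to that of the smooth part, and a moderate change of either might remove the peaks. Moreover, orthogonal polynomials are unavailable in the doubly correlated model, for which no determinantal form of the joint eigenvalue density is known [6].

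We show that, for complex data, all of these peaks survive for every size and every pair of positive definite correlation matrices. We split the density into local densities, count their critical points exactly, and prove that they rise and fall together. We do not decide whether the total density can have additional peaks when both kinds of correlation are present.

Sec. 2 introduces the model and states the results. In Sec. 3 we derive a factorization formula and two sign rules. The complex case is settled in Sec. 4, and Sec. 5 gives a counterexample for real data.

## 2. Doubly Correlated Wishart Model

We consider $W=C^{1/2}GD^{1/2}$, where $G$ is a $p\times n$ matrix of independent complex Gaussian entries with zero mean and unit variance. The position and time correlation matrices $C$ and $D$ are positive definite. By unitary invariance we take them diagonal,
$$C=\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_p),\qquad D=\Gamma=\mathrm{diag}(\Gamma_1,\dots,\Gamma_n).$$
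Degeneracies are allowed. A multiple of the identity is called *scalar*. We assume $p,n\ge2$ and put $q=\min(p,n)$ and $\nu=|n-p|$.

Let $\lambda_1,\dots,\lambda_q$ be the nonzero eigenvalues of $WW^\dagger$, with normalized eigenvectors $u_j$. The mean density of the numbers $\log\lambda_j$ at the point $\log x$ is
$$R(x)=x\Big\langle\sum_j\delta(x-\lambda_j)\Big\rangle .$$
In the notation of Ref. [3], $R(x)=p\,xS_2(x)$. The local density along a unit vector $v\in\mathbb C^p$ is
$$R_v(x)=x\Big\langle\sum_j|v^\dagger u_j|^2\,\delta(x-\lambda_j)\Big\rangle .$$
We write $R_l$ if $v$ is the $l$th coordinate vector, i.e. an eigenvector of $C$. The distribution of $W$ is invariant under multiplication of its rows by phases, so
$$R_v=\sum_l|v_l|^2R_l,\qquad R=\sum_lR_l. \tag{1}$$
A *peak* is a strict local maximum on $(0,\infty)$.

With the elementary symmetric functions $E_j$, the averaged characteristic polynomial of $WW^\dagger$ is $x^{p-q}\chi(x)$, where
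$$\chi(x)=\sum_{j=0}^q(-1)^j\,j!\,E_j(\Lambda)E_j(\Gamma)\,x^{q-j}.$$
Its zeros $\xi_1<\dots<\xi_q$ are positive and simple, see Sec. 4.3. We set $\xi_0=0$ and $\xi_{q+1}=\infty$.

**Theorem 1.** *In the complex model with arbitrary positive $\Lambda$ and $\Gamma$, the density $R$ has peaks $x_1<\dots<x_q$ with*
$$\xi_{j-1}\le x_j\le\xi_{j+1}.$$
*If $\Lambda$ or $\Gamma$ is scalar, it has no other peaks.*

**Theorem 2.** *In the complex model, let $\Gamma$ be nonscalar and $\Lambda$ arbitrary. Each $R_l$ has exactly $2q-1$ critical points $z_{l,1}<\dots<z_{l,2q-1}$ in $(0,\infty)$. They are nondegenerate, and those with odd index are the peaks. For all $k,l$,*
$$z_{l,i}<z_{k,i+1}\qquad(1\le i\le 2q-2), \tag{2}$$
$$\xi_{j-1}\le z_{l,2j-1}\le\xi_{j+1}\qquad(1\le j\le q). \tag{3}$$
*For every unit vector $v$, the local density $R_v$ has at least $q$ peaks.*

## 3. Contour Integral Approach

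We use the following average of Schur functions [7]. For every partition $\mu$,
$$\langle \mathsf s_\mu(WW^\dagger)\rangle=H_\mu\,\mathsf s_\mu(\Lambda)\,\mathsf s_\mu(\Gamma), \tag{4}$$
where $H_\mu$ is the product of the hook lengths of $\mu$. The other symmetric function identities below are standard [8]. The complete symmetric functions are denoted by $h_k$.

Put $a_l=1/\Lambda_l$ and $b_m=1/\Gamma_m$, and define
$$A(y)=\prod_l(y-a_l),\quad A_l^\pm(y)=A(y)(y-a_l)^{\pm1},$$
$$B(w)=\prod_m(w-b_m),\quad B_m^\pm(w)=B(w)(w-b_m)^{\pm1}.$$
For $x>0$ we introduce two bilinear forms,
$$P(U,V)=\sum_{j\ge0}j!\,(-x)^{-j}U_jV_j,\qquad Q(f,g)=\oint\!\!\oint e^{-xrs}f(r)g(s).$$
Here $U,V$ are polynomials with coefficients $U_j,V_j$, and $f,g$ are rational functions with positive poles. Each contour integral carries the measure $dr/2\pi i$ or $ds/2\pi i$. Its contour encloses the positive poles, but not the origin, and lies in the sector $|\arg|<\pi/4$. Note that $P(A,B)=A(0)B(0)\,x^{-q}\chi(x)$.

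### 3.1 Mean Counting Function

Let $N(x)$ be the mean number of eigenvalues above $x>0$. Define
$$K_A(y,r)=\frac{1-A(y)/A(r)}{r-y},$$
which is a polynomial in $y$ of degree $p-1$, and define $K_B(w,s)$ in the same way. We claim that
$$N(x)=\oint\!\!\oint e^{-xrs}\,P\big(K_A(\cdot,r),K_B(\cdot,s)\big). \tag{5}$$

The $k$th power sum equals $\sum_j(-1)^j\mathsf s_{(k-j,1^j)}$, and $H_{(k-j,1^j)}=k\,j!\,(k-1-j)!$. For $k\ge q$, Eq. (4) therefore gives
$$\int_0^\infty x^{k-1}N(x)\,dx=\sum_{j=0}^{q-1}(-1)^jj!\,(k-1-j)!\;\mathsf s_{(k-j,1^j)}(\Lambda)\,\mathsf s_{(k-j,1^j)}(\Gamma). \tag{6}$$

The same moment of the right hand side of Eq. (5) is
$$\sum_{j=0}^{q-1}(-1)^jj!\,(k-1-j)!\,\sigma_j(A)\sigma_j(B),\qquad \sigma_j(A)=\oint r^{j-k}\,[y^j]K_A(y,r).$$
If $A_{\le j}$ is the part of $A$ of degree at most $j$, then $[y^j]K_A=r^{-j-1}\big(1-A_{\le j}(r)/A(r)\big)$. Moving the contour to the origin yields
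$$\sigma_j(A)=[r^k]\frac{A_{\le j}(r)}{A(r)}=\sum_{i\le j}(-1)^iE_i(\Lambda)h_{k-i}(\Lambda)=(-1)^j\mathsf s_{(k-j,1^j)}(\Lambda).$$
This reproduces Eq. (6). After multiplication by $x^{q-1}$, both sides of Eq. (5) are bounded, decay exponentially and have the same moments. Being right continuous, they coincide.

### 3.2 Factorization

Direct differentiation gives $\partial_{a_l}K_A(y,r)=A_l^-(y)/A_l^+(r)$. The variables $y$ and $r$ separate, so Eq. (5) implies
$$\frac{\partial^2N}{\partial a_l\,\partial b_m}=P_{lm}Q_{lm},\qquad P_{lm}=P(A_l^-,B_m^-),\quad Q_{lm}=Q(1/A_l^+,1/B_m^+). \tag{7}$$

To connect this with the local densities, take $\varphi$ with $\varphi(0)=0$ and $\varphi'\in C_c^\infty(0,\infty)$. At fixed $G$ we have
$$\Lambda_l\partial_{\Lambda_l}\operatorname{tr}\varphi(WW^\dagger)=[WW^\dagger\varphi'(WW^\dagger)]_{ll}.$$
Since $\langle\operatorname{tr}\varphi(WW^\dagger)\rangle=\int\varphi'N\,dx$, averaging gives $R_l=-a_l\partial_{a_l}N$. In particular, $R_l$ is real analytic. Moreover, $N$ depends on $x$ and $b$ only through the products $xb_m$. Writing a dot for $x\,\partial_x$, we obtain
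$$\dot R_l=-a_l\sum_m b_mP_{lm}Q_{lm}. \tag{8}$$

We also need the sum rule
$$\sum_{l,m}P_{lm}Q_{lm}=x^2\,P(A,B)\,Q(1/A,1/B). \tag{9}$$
To prove it, write Eq. (5) as $N=\mathcal L[K_AK_B]$, where
$$\mathcal L[f]=\oint\!\!\oint e^{-xrs}\big[e^{-\partial_y\partial_w/x}f\big]_{y=w=0}.$$
Integration by parts gives $\mathcal L[\partial_rf]=x\mathcal L[sf]$, and a check on monomials gives $\mathcal L[\partial_yf]=-x\mathcal L[wf]$. Thus, inside $\mathcal L$, the operator $\partial_r+\partial_y$ acts as multiplication by $x(s-w)$. Likewise $\partial_s+\partial_w$ acts as $x(r-y)$, and both operators commute with both factors.

By translation invariance, $\sum_l\partial_{a_l}K_A=-(\partial_r+\partial_y)K_A$, and similarly for $K_B$. The left hand side of Eq. (9) is therefore
$$x^2\mathcal L[(r-y)(s-w)K_AK_B]=x^2\mathcal L\Big[\Big(1-\frac{A(y)}{A(r)}\Big)\Big(1-\frac{B(w)}{B(s)}\Big)\Big].$$
Only the term with poles in both $r$ and $s$ contributes, which proves Eq. (9).

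### 3.3 Two Sign Rules

For monic polynomials $U,V$ with only positive zeros, define
$$\mathcal D_P=P(U,V)P(yU,wV)-P(yU,V)P(U,wV),$$
$$\mathcal D_Q=Q(1/U,1/V)\,Q(r/U,s/V)-Q(r/U,1/V)\,Q(1/U,s/V).$$

**Lemma 1.** *For every $x>0$ we have $\mathcal D_P<0$. If $U$ and $V$ have degree at least two, we also have $\mathcal D_Q<0$.*

*Proof.* Let $\Lambda'$ and $\Gamma'$ consist of the inverse zeros of $U$ and $V$. Let $X$ be the complex doubly correlated data matrix with these correlation matrices. We use partitions $\mu=(k_1-1,k_2)$ with $k_1>k_2\ge0$, and their conjugates $\mu'$. For these,
$$H_\mu=H_{\mu'}=\frac{k_1!\,k_2!}{k_1-k_2},$$
$$\mathsf s_\mu=h_{k_1-1}h_{k_2}-h_{k_1}h_{k_2-1},\qquad \mathsf s_{\mu'}=E_{k_1-1}E_{k_2}-E_{k_1}E_{k_2-1}.$$

*The form $P$.* The dual Cauchy identity reads
$$\det(1-XX^\dagger/x)^2=\sum_{k_1>k_2\ge0}(k_1-k_2)(-x)^{1-k_1-k_2}\,\mathsf s_{\mu'}(XX^\dagger).$$
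Since $U_k=(-1)^kU(0)E_k(\Lambda')$, the Cauchy–Binet formula gives
$$\mathcal D_P=U(0)^2V(0)^2\sum_{k_1>k_2\ge0}k_1!\,k_2!\,(-x)^{-k_1-k_2}\,\mathsf s_{\mu'}(\Lambda')\,\mathsf s_{\mu'}(\Gamma').$$
Comparing the two sums by means of Eq. (4), we find
$$\mathcal D_P=-\frac{U(0)^2V(0)^2}{x}\,\big\langle\det(1-XX^\dagger/x)^2\big\rangle<0.$$
If $U$ or $V$ is constant, the determinant is read as one.

*The form $Q$.* Let $d\ge2$ be the smaller of the two degrees. By the singular value decomposition, the unordered nonzero eigenvalues of $XX^\dagger$ have a joint density $\Delta(\lambda_1,\dots,\lambda_d)^2g(\lambda)$. Here $\Delta$ is the Vandermonde determinant. Up to a constant, $g$ is a nonnegative power of $\prod\lambda_i$ times the Haar average of the Gaussian weight over the singular vectors. Hence $g$ is symmetric, smooth and positive on $(0,\infty)^d$. Both $g$ and $\lambda_i\partial_ig$ are $O(e^{-c\sum\lambda_j})$ for some $c>0$.

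Inserting $h_k=\sum_i\lambda_i^{k+d-1}/\prod_{j\ne i}(\lambda_i-\lambda_j)$, we obtain for $k_1,k_2\ge1$
$$\langle h_{k_1-1}h_{k_2}-h_{k_1}h_{k_2-1}\rangle=\iint x_1^{k_1-1}x_2^{k_2-1}(x_1-x_2)\,\Theta(x_1,x_2)\,dx_1dx_2, \tag{10}$$
where
$$\Theta=d(d-1)(x_1x_2)^{d-1}\!\int\prod_{j\ge3}(x_1-\lambda_j)(x_2-\lambda_j)\,\Delta(\lambda_3,\dots,\lambda_d)^2\,g(x_1,x_2,\lambda_3,\dots,\lambda_d)\prod_{j\ge3}d\lambda_j.$$
The quadratic level repulsion has cancelled all denominators. In particular, $\Theta(x,x)>0$.

By Eq. (4), $k_1-k_2$ times the average (10) equals $k_1!\,k_2!$ times the product of the values of $h_{k_1-1}h_{k_2}-h_{k_1}h_{k_2-1}$ at $\Lambda'$ and at $\Gamma'$. By antisymmetry, this holds for all $k_1,k_2\ge1$.

In the integral (10) we absorb the factor $k_1-k_2$ by integrating by parts. On the other side we use
$$h_k(\Lambda')=-U(0)\oint\frac{r^{-k-1}}{U(r)},\qquad k!\,(rs)^{-k-1}=\int_0^\infty x^ke^{-xrs}dx.$$
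Continuous, bounded and exponentially decaying functions are determined by their moments. Thus
$$(x_2\partial_2-x_1\partial_1)\big[(x_1-x_2)\Theta\big]=U(0)^2V(0)^2x_1x_2\oint\!\!\oint\!\!\oint\!\!\oint\frac{(r_1-r_2)(s_1-s_2)\,e^{-x_1r_1s_1-x_2r_2s_2}}{U(r_1)U(r_2)V(s_1)V(s_2)}.$$
At $x_1=x_2=x$ this becomes $-2x\,\Theta(x,x)=2x^2U(0)^2V(0)^2\,\mathcal D_Q$. ∎

For polynomials of degree at most one, put $[f_1,f_2]=f_1f_2'-f_1'f_2$, which is a constant. Bilinearity gives
$$\det\big(P(f_iU,g_jV)\big)_{i,j=1,2}=[f_1,f_2]\,[g_1,g_2]\,\mathcal D_P,$$
$$\det\big(Q(f_i/U,g_j/V)\big)_{i,j=1,2}=[f_1,f_2]\,[g_1,g_2]\,\mathcal D_Q. \tag{11}$$

## 4. Peaks of the Density in the Complex Case

### 4.1 Simple Zeros

Let $\mathbf P_l=(P_{lm})_m$ and $\mathbf Q_l=(Q_{lm})_m$, viewed as vectors in $\mathbb R^n$. We fix weights $c_m>0$ and define
$$\mathbf f\cdot\mathbf g=\sum_mc_mf_mg_m,\qquad F_l=\mathbf P_l\cdot\mathbf Q_l.$$
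For $c_m=b_m$, Eq. (8) says that $\dot R_l=-a_lF_l$.

**Lemma 2.** *Let $\Gamma$ be nonscalar. Every positive zero of $F_l$ is simple. At a common zero of $F_l$ and $F_k$, the derivatives $\dot F_l$ and $\dot F_k$ have the same sign.*

*Proof.* Write $\mathbf f\prec\mathbf g$ if, for all $m,m'$, the minor $f_mg_{m'}-f_{m'}g_m$ has the sign of $b_{m'}-b_m$. This includes that it vanishes for $b_m=b_{m'}$. Note that $\mathbf f\prec\mathbf g$ is equivalent to $\mathbf g\prec-\mathbf f$. We first show
$$\mathbf P_l\prec\mathbf P_k,\quad \mathbf Q_l\prec\mathbf Q_k\qquad\text{if }a_k<a_l, \tag{12}$$
$$\mathbf P_l\prec\dot{\mathbf P}_l,\qquad \mathbf Q_l\prec-\dot{\mathbf Q}_l. \tag{13}$$

Fix $m\ne m'$. In Eq. (11), take $V=B_m^-/(w-b_{m'})$ for $P$ and $V=B_m^+\,(w-b_{m'})$ for $Q$. In both cases the columns $m$ and $m'$ correspond to $g_1=w-b_{m'}$ and $g_2=w-b_m$, with $[g_1,g_2]=b_m-b_{m'}$. By Lemma 1, the two rows corresponding to $f_1,f_2$ are thus in the relation $\prec$ whenever $[f_1,f_2]>0$.

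Now choose $U=A_l^-/(y-a_k)$ for $P$ and $U=A_l^+\,(y-a_k)$ for $Q$. Since $[y-a_k,y-a_l]=a_l-a_k$, we obtain Eq. (12).

For Eq. (13), the definitions give $\dot P(U,V)=-P(yU',V)$ and $\dot Q(f,g)=-Q((rf)',g)$. Hence
$$\dot P_{lm}=-(p-1)P_{lm}+\sum_{k\ne l}a_k\,P\Big(\frac{-A_l^-}{y-a_k},B_m^-\Big),$$
$$-\dot Q_{lm}=-p\,Q_{lm}+\sum_\alpha\alpha\,Q\Big(\frac{-1}{(r-\alpha)A_l^+},\frac1{B_m^+}\Big),$$
where $\alpha$ runs over the $p+1$ zeros of $A_l^+$, with multiplicity. The first terms do not affect the minors. Both sums are nonempty and have positive coefficients, and $[y-\alpha,-1]=1$ for every $\alpha$. This proves Eq. (13).

Suppose now that $\mathbf f\prec\mathbf f'$ and $\mathbf g\prec\mathbf g'$. Since the $b_m$ are not all equal, the Cauchy–Binet formula gives
$$(\mathbf f\cdot\mathbf g)(\mathbf f'\cdot\mathbf g')>(\mathbf f\cdot\mathbf g')(\mathbf f'\cdot\mathbf g). \tag{14}$$
At a zero of $F_l$, Eqs. (13) and (14) yield
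$$(\mathbf P_l\cdot\dot{\mathbf Q}_l)(\dot{\mathbf P}_l\cdot\mathbf Q_l)>0.$$
The sum of these two factors is $\dot F_l$. It is therefore nonzero and has the sign of either factor.

Finally, let $F_l=F_k=0$. If $a_k=a_l$, the two functions are identical, so we may assume $a_k<a_l$. We apply Eq. (14) twice:

- With $(\mathbf f,\mathbf f')=(\mathbf P_l,\dot{\mathbf P}_l)$ and $(\mathbf g,\mathbf g')=(\mathbf Q_l,\mathbf Q_k)$, it gives $(\mathbf P_l\cdot\mathbf Q_k)\,\dot F_l<0$.
- With $(\mathbf f,\mathbf f')=(\mathbf P_k,-\mathbf P_l)$ and $(\mathbf g,\mathbf g')=(\mathbf Q_k,-\dot{\mathbf Q}_k)$, it gives $(\mathbf P_l\cdot\mathbf Q_k)\,\dot F_k<0$.

The two derivatives thus have the same sign. ∎

### 4.2 Number of Peaks

We switch on the correlations along the path
$$a_l(\tau)=1+\tau(a_l-1),\qquad b_m(\tau)=1+\tau(b_m-1),\qquad0\le\tau\le1, \tag{15}$$
keeping the weights $c_m$ fixed.

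We first check that no zero escapes to $0$ or $\infty$. If $U$ and $V$ are monic of degrees $i+1\le j+1$, then $Q(1/U,1/V)$ is a double divided difference of $e^{-xrs}$. By the Hermite–Genocchi formula, it is an average of
$$\frac{\partial_r^i\partial_s^j\,e^{-xrs}}{i!\,j!}=\frac{(-x)^j}{j!}\,r^{j-i}L_i^{(j-i)}(xrs)\,e^{-xrs} \tag{16}$$
over $r$ and $s$ in the convex hulls of the zeros of $U$ and $V$. Here $L_i^{(j-i)}$ is a Laguerre polynomial. The case $i>j$ follows by symmetry.

Thus $Q_{lm}$ has the sign $(-1)^{p+n}$ for large $x$ and $(-1)^{p+n-q}$ for small $x$. Directly from its definition, $P_{lm}$ has the sign $(-1)^{p+n}$ for large $x$ and $(-1)^{p+n+q-1}$ for small $x$. Hence $F_l<0$ for small $x$ and $F_l>0$ for large $x$, uniformly on compact sets of parameters.

In the uncorrelated case we have, for $i\le j$,
$$P\big((y-1)^i,(w-1)^j\big)=(-1)^j\,i!\,x^{-i}L_i^{(j-i)}(x). \tag{17}$$
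By Eqs. (16) and (17), at $\tau=0$ every $F_l$ is a nowhere vanishing function times $L_{q-1}^{(\nu)}(x)L_q^{(\nu)}(x)$. These two polynomials have simple positive zeros which strictly interlace.

Let $\Gamma$ be nonscalar. Lemma 2 applies for every $\tau>0$, so the zeros of $F_l$ are simple along the whole path. They also stay in a compact subset of $(0,\infty)$. By the implicit function theorem, there are always exactly $2q-1$ of them,
$$z_{l,1}<\dots<z_{l,2q-1},$$
and they depend continuously on the parameters. The sign of $\dot F_l$ at $z_{l,i}$ is $(-1)^{i+1}$.

The inequality $z_{l,i}<z_{k,i+1}$ holds at $\tau=0$. Equality at some $\tau>0$ would produce a common zero with derivatives of opposite signs, which Lemma 2 excludes. This proves Eq. (2). With $z_{l,0}=0$ and $z_{l,2q}=\infty$, the intervals
$$I_i=\big(\max_lz_{l,i},\ \min_lz_{l,i+1}\big),\qquad i=0,\dots,2q-1, \tag{18}$$
are therefore nonempty. On $I_i$, *all* the functions $F_l$ have the sign $(-1)^{i+1}$.

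Now take $c_m=b_m$ and $\tau=1$. By Eq. (8), the $z_{l,i}$ are the critical points of $R_l$, and they are nondegenerate. All $R_l$ increase on $I_{2j-2}$ and decrease on $I_{2j-1}$. By Eq. (1), so do $R$ and every $R_v$. Being analytic, each of these functions has a peak in each of the $q$ disjoint intervals
$$\big[\min_lz_{l,2j-1},\ \max_lz_{l,2j-1}\big],\qquad j=1,\dots,q. \tag{19}$$
This proves Theorem 2 apart from Eq. (3).

### 4.3 Positions of the Peaks

Put $P_0=P(A,B)$ and $Q_0=Q(1/A,1/B)$. Apply Eq. (11) with $(U,V)=(A_l^-,B_m^-)$ for $P$ and with $(U,V)=(A_l^+,B_m^+)$ for $Q$. For both $Y=P_0$ and $Y=Q_0$, Lemma 1 gives
$$Y\,\partial_{a_l}\partial_{b_m}Y-\partial_{a_l}Y\,\partial_{b_m}Y<0.$$
At a zero of $Y$, all the derivatives $\partial_{a_l}Y$ are therefore nonzero and of the same sign. By homogeneity, $\dot Y=\sum_la_l\partial_{a_l}Y$ at such a point, so the zero is simple.

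The continuity argument of Sec. 4.2 now shows that $P_0$ has exactly $q$ positive zeros and $Q_0$ has exactly $q-1$. At $\tau=0$ they are the zeros of $L_q^{(\nu)}$ and $L_{q-1}^{(\nu)}$, respectively. The zeros of $P_0$ are the $\xi_j$.

Suppose first that neither $\Lambda$ nor $\Gamma$ is scalar. We apply Sec. 4.2 with rows and columns exchanged and with unit weights, i.e. to
$$\tilde F_m=\sum_lP_{lm}Q_{lm}.$$
This gives intervals $\tilde I_i$ as in Eq. (18), on which all $\tilde F_m$ have the sign $(-1)^{i+1}$. Below, an inequality involving an interval refers to all of its points.

By Eq. (9), $\sum_m\tilde F_m=x^2P_0Q_0$. This product thus has a zero $\zeta_i$ with
$$\tilde I_{i-1}<\zeta_i<\tilde I_i,\qquad i=1,\dots,2q-1.$$
These $2q-1$ distinct points exhaust the zeros of the two factors. Hence the zeros of $P_0$ never meet those of $Q_0$ along the path (15), and they keep their initial order. It follows that $\zeta_{2j-1}=\xi_j$.

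Next, the function $\sum_lF_l=\sum_mc_m\tilde F_m$ has the sign $(-1)^{i+1}$ on both $I_i$ and $\tilde I_i$. So $I_i$ is disjoint from $\tilde I_{i\pm1}$ for every $\tau$. All these intervals are nonempty and move continuously, and $I_i=\tilde I_i$ at $\tau=0$. Therefore $\tilde I_{i-1}<I_i<\tilde I_{i+1}$ throughout. We conclude that
$$\xi_{j-1}=\zeta_{2j-3}<\tilde I_{2j-3}<I_{2j-2}<z_{l,2j-1}\qquad(j\ge2),$$
$$z_{l,2j-1}<I_{2j-1}<\tilde I_{2j}<\zeta_{2j+1}=\xi_{j+1}\qquad(j\le q-1).$$
This is Eq. (3). For scalar $\Lambda$ it follows by continuity, which completes the proof of Theorem 2.

Theorem 1 now follows by distinguishing three cases.

- If $\Gamma$ is nonscalar, Eqs. (3) and (19) give the peaks and their positions. If in addition $\Lambda$ is scalar, then $R=pR_1$ has exactly $q$ peaks.
- If $\Gamma$ is scalar and $\Lambda$ is not, we replace $W$ by $W^\dagger$. This changes neither $R$ nor $\chi$ and leads back to the first case.
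- If both are scalar, we rescale $x$ so that $\Lambda$ and $\Gamma$ are identity matrices. The critical points are then the zeros of $L_{q-1}^{(\nu)}L_q^{(\nu)}$, and the peaks are exactly the $\xi_j$. ∎

### 4.4 Comparison with Previous Results

The derivative of Eq. (5) is another representation of the density calculated in Refs. [2, 3]. For scalar $\Lambda$ and $\Gamma$, Eq. (8) reduces to the Laguerre identity of Ref. [4]. To our knowledge, the peaks had not been counted in the presence of correlations.

Several ingredients have counterparts in the literature. The integration by parts behind Eq. (9) is familiar from the determinantal kernels of the Gaussian ensemble with an external source [9] and of the one sided Wishart model [10]. Deducing interlacing from a nonvanishing Wronskian is standard for multiple orthogonal polynomials [11, 12]. The passage from Eq. (2) to sums of local densities is the principle of common interlacing, see Ref. [13]. That $\chi$ has only real zeros also follows from the theory of finite free convolutions [14]. The new steps are the factorization (7), the sign rule for $Q$ and the argument of Lemma 2, none of which needs a determinantal point process.

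Theorem 1 does not hold for $S_2$ itself. For $p=n=2$ without correlations,
$$S_2(x)=\tfrac12e^{-x}(x^2-2x+2),\qquad S_2'(x)=-\tfrac12e^{-x}(x-2)^2.$$
So $S_2$ is decreasing, while $R=2xS_2$ has its two peaks at $2\pm\sqrt2$.

## 5. Real Case

The proof of Lemma 1 used quadratic level repulsion. For real data the repulsion is linear, and Theorem 1 fails even without correlations.

Take $p=2$, $n=3$ and identity correlation matrices. The joint eigenvalue density is proportional to $|\lambda_1-\lambda_2|\,e^{-(\lambda_1+\lambda_2)/2}$. With $t=x/2$, integrating out one eigenvalue gives
$$R\propto te^{-t}\,(t-1+2e^{-t}).$$
The derivative of this expression with respect to $t$ is $e^{-2t}\kappa(t)$, where
$$\kappa(t)=(-t^2+3t-1)e^t+2-4t=1-2t+\tfrac32t^2+\tfrac13t^3-\sum_{j\ge4}\frac{j^2-4j+1}{j!}\,t^j.$$

We divide by $t^4$. The first four terms then have the derivative $-t^{-5}(4-6t+3t^2+t^3/3)$, which is negative for $t>0$. The subtracted series has positive coefficients and is increasing. Thus $\kappa(t)/t^4$ decreases strictly from $+\infty$ to $-\infty$. The two eigenvalues produce only one peak.

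## 6. Conclusions

We asked whether correlations in position and time can wash out the individual eigenvalues in the mean density. For complex data, on a logarithmic axis, they cannot. There are always at least $\min(p,n)$ peaks, and this bound is attained. Any closed interval containing $k$ zeros of $\chi$ contains at least $k-2$ peaks. For nonscalar $\Gamma$, the local densities along the eigenvectors of $C$ have exactly $\min(p,n)$ peaks, and they share intervals of increase and decrease.

We have not proved that the total density has *at most* $\min(p,n)$ peaks when both correlation matrices are nonscalar. We expect this to be true. Our argument shows only that all its critical points lie in the $2q-1$ closed intervals between the $I_i$. For real data, it would be interesting to find conditions on $\Lambda$ and $\Gamma$ under which all eigenvalues are resolved.

## References

[1] J. Wishart, Biometrika **20A**, 32 (1928).

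[2] S. H. Simon and A. L. Moustakas, Phys. Rev. E **69**, 065101(R) (2004), arXiv:math-ph/0401038.

[3] D. Waltner, T. Wirtz and T. Guhr, J. Phys. A **48**, 175204 (2015), arXiv:1412.3092.

[4] U. Haagerup and S. Thorbjørnsen, Expo. Math. **21**, 293 (2003).

[5] P. J. Forrester, N. E. Frankel and T. M. Garoni, J. Math. Phys. **47**, 023301 (2006), arXiv:math-ph/0508031.

[6] P. J. Forrester, J. Phys. A **40**, 11093 (2007), arXiv:math-ph/0602001.

[7] P. J. Hanlon, R. P. Stanley and J. R. Stembridge, Contemp. Math. **138**, 151 (1992).

[8] I. G. Macdonald, *Symmetric Functions and Hall Polynomials*, 2nd ed. (Oxford University Press, 1995), Ch. I.

[9] E. Brézin and S. Hikami, Phys. Rev. E **58**, 7176 (1998).

[10] J. Baik, G. Ben Arous and S. Péché, Ann. Probab. **33**, 1643 (2005).

[11] D. Kershaw, Proc. Edinburgh Math. Soc. **17**, 83 (1970).

[12] M. Haneczok and W. Van Assche, *Interlacing properties of zeros of multiple orthogonal polynomials*, arXiv:1108.3917.

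[13] A. W. Marcus, D. A. Spielman and N. Srivastava, Ann. of Math. **182**, 307 (2015).

[14] A. W. Marcus, D. A. Spielman and N. Srivastava, Probab. Theory Relat. Fields **182**, 807 (2022).
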